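# Sharp Bounds for Numbers of Linear Regions of Graph Convolutional Networks on Graphs of Given Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

The number of linear regions is a standard measure of the expressivity of ReLU networks. For graph convolutional networks (GCNs), Chen, Wang and Xiong expressed it through the rank $r$ of the normalized adjacency matrix, and stated an optimal one-layer upper bound that is singly exponential in $r$. We show that their expression is the *minimum* over graphs of rank $r$, and we determine the maximum to leading order in the exponent. With $N$ input features and at least $N$ output features, the maximum is larger by a factor $2^{(3/8+o(1))Nr^2}$, uniformly in the width. For $L$ layers of width $n$, the coefficient of $Nr^2$ in the exponent tends to $L/2-1/8$ as $n/N$ grows. For $L\ge3$, the loss due to finite width has exact order $LN/n$. The upper bounds rest on a structure theorem for symmetric binary matrices of low rank.

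## 1 Introduction

A ReLU network computes a piecewise linear function, and the number of its linear regions is widely used to compare architectures [3, 4, 5]. In a graph convolutional network [2], this number depends on the graph as well as on the architecture. Chen, Wang and Xiong [1] described the dependence by one invariant, the rank $r$ of the normalized adjacency matrix. In this paper, we ask how many linear regions a given rank allows.

**Linear Regions and Rank.** For one layer with $N$ input and $N_1$ output features, [1] states that the maximal number of regions is
$$\Phi(r)=\Big(\sum_{i=0}^{N}\binom{N_1}{i}\Big)^{r}.$$
The proof uses a lemma asserting that the distinct rows of the matrix are linearly independent. The formula is correct for graphs with this property, but the lemma fails for the path on five nodes (Section 6). For a fixed architecture, both $\Phi(r)$ and the multi-layer lower bound of [1] are $2^{O(r)}$.

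**Size of Graphs of Given Rank.** By a theorem of Kotlov and Lovász [8], the matrix has $O(2^{r/2})$ distinct rows. With the usual product bound [4], this limits a fixed $L$-layer GCN to $2^{(L/2+o(1))Nr^2}$ regions. We show that the exponent is indeed quadratic in $r$. The correct coefficient for the first layer is $3/8$. Each later layer contributes $1/2$ in the limit of large width.

**Contributions.**

- We prove that the one-layer maximum over graphs of rank $r$ is $\Phi(r)\,2^{(3/8+o(1))\min(N,N_1)r^2}$.
- We prove upper and lower bounds for $L$ layers of width $n$. They meet at $2^{(L/2-1/8+o(1))Nr^2}$ as $n/N$ grows, and for $L\ge3$ they determine the order of the finite-width correction.
- We show that the rows of a symmetric binary matrix of rank $r$ lie in $2^{o(r)}$ translates of one totally isotropic subspace.

## 2 Preliminary

Logarithms are to base 2. Let $G$ be a simple graph with $D$ nodes and adjacency matrix $A$. Put $B=A+I$, $d_v=\sum_uB_{vu}$, $M=\operatorname{diag}(d_v)$ and $\hat A=M^{-1/2}BM^{-1/2}$. The *rank of $G$* is $r=\operatorname{rank}\hat A=\operatorname{rank}B$. An $L$-layer GCN computes
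$$X^{(l)}=\sigma\big(\hat AX^{(l-1)}W_l+\mathbf 1b_l^\top\big)\in\mathbb R^{D\times N_l},\qquad l=1,\dots,L,$$
where $\sigma$ is the ReLU and $X^{(0)}\in\mathbb R^{D\times N}$. All nodes share the weights and biases.

**Definition 2.1.** As in [1], a *linear region* is a non-empty set of inputs obtained by prescribing a strict sign for every pre-activation. For a given architecture, $R_L(G)$ is the maximal number of regions over all parameters, and $R_L(r)$ is the maximum of $R_L(G)$ over graphs of rank $r$.

Two nodes are *twins* if their rows in $B$ agree. Twins have equal pre-activations in every layer, so we identify their neurons.

Let $S$ be the set of distinct rows of $B$, and let $E$ be their span. The rule $\langle By,Bz\rangle=y^\top Bz$ defines a non-degenerate symmetric bilinear form on $E$. It satisfies $\langle B_u,B_v\rangle=B_{uv}\in\{0,1\}$. A subspace is *totally isotropic* if the form vanishes on it identically. Such a subspace has dimension at most $r/2$.

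Let $P$ be a non-empty, relatively open convex set. A set of affine functions is *transversal on $P$* if their gradients along $P$ are linearly independent and they have a common zero in $P$. The empty set is transversal. The following lemma is standard (cf. [12]).

**Lemma 2.2.** The number of strict sign vectors of $q$ affine functions on $P$ is at most the number of their transversal subsets. In particular, it is at most $(q+1)^{\dim P}$.

We also use a theorem of Sudakov and Tomon, which sharpens a result of Lovett [10].

**Theorem 2.3** ([11, Theorem 1.1]). There is a constant $c>0$ such that every $p\times q$ binary matrix of rank at most $r$ has a constant submatrix with at least $2^{-c\sqrt r}p$ rows and at least $2^{-c\sqrt r}q$ columns.

The proofs are given in the appendices.

## 3 Number of Linear Regions for One-Layer GCNs

Choose $r$ nodes with independent rows. Their aggregated features vary independently, so their neurons form a product of $r$ hyperplane arrangements. Hence $R_1(G)\ge\Phi(r)$, with equality when $|S|=r$. Thus $\Phi(r)$ is the minimum of $R_1(G)$ over graphs of rank $r$. Our first theorem concerns the maximum.

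**Theorem 3.1.** Let $r\ge3$ and $m=\min(N,N_1)$. With absolute implied constants,
$$\tfrac38mr^2-O(mr\log r)\ \le\ \log\frac{R_1(r)}{\Phi(r)}\ \le\ \tfrac38mr^2+O(mr^{11/6}).$$

The upper bound relies on two results, which hold for every symmetric binary matrix $B$.

**Theorem 3.2.** There is a totally isotropic subspace $U\subseteq E$ such that $S$ meets at most $2^{O(r^{5/6})}$ cosets of $U$.

Fix such a $U$. Call the non-empty intersections of $S$ with its cosets *classes*, and let $w(x)$ be the size of the class of $x\in S$.

**Lemma 3.3.**

(i) Every $x\in S$ satisfies $w(x)\le2^{r/2}$.

(ii) Every basis $I\subseteq S$ of $E$ satisfies $\sum_{x\in I}\log w(x)\le\frac38r^2$.

(iii) For $t>0$, let $H=\{x\in S:w(x)\ge2^{r/2-t}\}$. Then $(\langle x,y\rangle)_{x,y\in H}$ has rank at most $4t$.

The lower bound uses the following graphs.

**Definition 3.4.** The nodes of $\Gamma_k$ are the binary strings of length at most $k$. Strings of length $i-1$ form *level $i$*, and strings of length $k$ are *top nodes*. Each level is a clique. A node at level $i$ is adjacent to a longer string $t$ exactly when $t_i=0$.

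**Lemma 3.5.** The graph $\Gamma_k$ has no twins and has rank $2k+1$. Take affinely independent top nodes together with at most one node from each other level. Then their rows are linearly independent.

**Lemma 3.6.** Suppose a graph has no twins. One can replace each node $v$ by a clique of $\mu_v\ge1$ twins so that the new degrees $d_v=\sum_uB_{vu}\mu_u$ have square roots that are linearly independent over $\mathbb Q$.

Let $k=\lfloor(r-1)/2\rfloor$. Take $\Gamma_k$, add an isolated node if $r$ is even, and apply Lemma 3.6. The resulting graph $G_r$ has rank $r$.

**Outline for the proof of Theorem 3.1.** Counting regions essentially amounts to counting the bases of $E$ contained in $S$. In $\Gamma_k$, the top nodes of a basis can be chosen in about $2^{k^2}$ ways, and its other nodes in about $2^{k^2/2}$ ways. This gives the exponent $3r^2/8$. In an arbitrary graph, Theorem 3.2 leaves only $2^{o(r^2)}$ choices for the classes of a basis. Lemma 3.3(ii) bounds the number of choices inside those classes.

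## 4 Bounds for Multi-Layer GCNs

**Theorem 4.1.** Fix $N$, $L$ and $N_1=\dots=N_L=n\ge4N$, and let $K=\lfloor n/(4N)\rfloor$. As $r\to\infty$, the following bounds hold.

(i) The number of regions satisfies
$$\log R_L(r)\le\Big(\frac L2-\frac18-\Big\lfloor\frac{L-1}2\Big\rfloor\frac{N}{16n}\Big)Nr^2+O(r^{11/6}).$$

(ii) On the graph $G_r$,
$$\log R_L(G_r)\ge\Big(\frac L2-\frac18-\frac{L-1}{8K}\Big)Nr^2-O(r\log r).$$

Since $1/(8K)\le N/n$, both coefficients tend to $L/2-1/8$ as $n/N\to\infty$. For $L\ge3$, both fall short of this value by $\Theta(LN/n)$.

The first layer has only $N$ input channels, so it needs a full basis of nodes to read its input. A later layer can spread the same information over many channels and use only nodes from large classes. This gives (ii). By Lemma 3.3(iii), however, the large classes communicate through a matrix of small rank. At bounded width, two consecutive layers therefore cannot both rely on them alone. This gives (i).

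## 5 Expressivity Comparison of Different Architectures

Fix $L\ge2$ and $n\ge4N$. Let $\mathcal N$ be the network of Theorem 4.1(ii). It has $O(Ln^2)$ parameters, independently of $r$.

### 5.1 Deep GCNs vs Shallow GCNs

Consider a one-layer GCN with $N$ input features on any graph of rank $r$. By Theorem 3.1, it can have as many regions as $\mathcal N$ only if
$$N_1\ge2^{(3/8-o(1))(L-1)r}.$$
The bounds in [1] force only a width independent of $r$. Here, one additional layer of constant width already outweighs every width subexponential in the rank.

### 5.2 GCNs vs Fully Connected Networks

The network $\mathcal N$ depends on its input through $Nr$ linear functions. A fully connected network with $Nr$ inputs and $L$ layers of width $q$ has at most $(q+1)^{LNr}$ regions, by Lemma 2.2. To match $\mathcal N$, it needs $q\ge2^{(3/8-o(1))r}$. This is a comparison of trainable parameters: the GCN obtains its many neurons from the graph.

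## 6 Examples

In both examples $N=N_1=1$ and the weight is non-zero.

**The Path on Five Nodes.** The five rows of $B$ are distinct, and their only linear relation, up to scaling, is $B_1-B_2+B_4-B_5=0$. The numbers $\sqrt{d_v}$ satisfy the same relation. For every bias, this excludes exactly four of the 32 sign vectors. There are 28 regions, whereas $\Phi(4)=16$.

**The Graphs $\Gamma_k$ without Bias.** The quadratic exponent appears even without biases or twins. By the proof of Lemma 3.5, the sign at a node $s$ of level $i$ is that of
$$c+\sum_{j<i}\xi_js_j+\eta_i,$$
where $\eta_{k+1}=0$ and the input determines $c$, $\xi$ and $\eta_1,\dots,\eta_k$ freely.

The top nodes realize all $\mathrm{Th}(k)$ threshold functions of $k$ variables. Perturb $\xi$ so that its subset sums are distinct. Varying $\eta_i$ then gives $2^{i-1}+1$ patterns on level $i$. Hence there are at least
$$\mathrm{Th}(k)\prod_{i=1}^k(2^{i-1}+1)$$
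regions. Zuev's theorem $\log\mathrm{Th}(k)\sim k^2$ [13] shows that this is $2^{(3/8+o(1))r^2}$. The known small values of $\mathrm{Th}(k)$ [14] give the following table.

| Rank $r$ | 3 | 5 | 7 | 9 | 11 |
|---|---|---|---|---|---|
| Nodes | 3 | 7 | 15 | 31 | 63 |
| $\Phi(r)$ | 8 | 32 | 128 | 512 | 2,048 |
| Regions, at least | 8 | 84 | 3,120 | 508,140 | 434,085,480 |

## 7 Related Work

**Linear Regions.** Lower bounds by repeated folding are due to Montúfar et al. [3], and our multi-layer construction adapts that idea. Serra et al. [4] refined the bounds for fully connected networks, and Xiong et al. [5] treated convolutional networks. Bodnar et al. [6] counted the regions of a graph layer with invertible aggregation. Pham and Garg [7] gave bounds for general message passing networks. The closest work is [1]. We know of no earlier lower bound for a fixed GCN architecture whose logarithm is superlinear in the rank.

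**Binary Matrices of Low Rank.** Kotlov and Lovász [8] proved that an adjacency matrix of rank $r$ has $O(2^{r/2})$ distinct rows, and that this order is attained. Their theorem applies to $B$ by complementing the graph. The complement of $\Gamma_k$ is an example of this kind, and is a finite part of the familiar binary-tree coding of the Rado graph.

Kupavskii and Weltge [9] bounded the product of the numbers of distinct rows and columns of a binary matrix. The three-value argument in Lemma 3.3 is related to their Claim 4. These works count rows, whereas we need to count bases. The constant submatrices of Theorem 2.3 come from work on the log-rank conjecture [10, 11].

## 8 Discussion

We determined how far a bound in terms of the rank can go, to leading order in the exponent, for one-layer GCNs and for wide deep GCNs. These are worst-case results. The extremal graphs have at least exponentially many nodes in $r$, as they must, since $R_L(G)\le(Dn+1)^{LNr}$.

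Three questions remain open.

1. Can the error term $r^{11/6}$ be replaced by $r\log r$?
2. What is the exact coefficient at finite width? For $L\ge3$, Theorem 4.1 gives the correction only up to a constant factor. For $L=2$, it does not show that any correction is needed.
3. What happens for deep networks of width below $4N$?

## A Proofs for One-Layer GCNs

We use the elementary fact that an affine subspace of dimension $j$ contains at most $2^j$ binary vectors, because some $j$ coordinates determine its points. In particular, $|S|\le2^r$.

### A.1 Proof of Lemma 2.2

We use induction on $q$, the case $q=0$ being trivial. Adding the last function $f$ can increase the count only if $f$ is non-constant on $P$ and $P'=P\cap f^{-1}(0)$ is non-empty. The increase is then the number of strict sign vectors of the other functions on $P'$. Their transversal subsets on $P'$ correspond to the transversal subsets on $P$ that contain $f$. This proves the first claim. The second follows because a transversal set has at most $\dim P$ members. ∎

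### A.2 Proof of Theorem 3.2

For non-empty $X\subseteq S$, let $\operatorname{dir}X=\operatorname{span}(X-X)$. Orthogonality refers to the form $\langle\cdot,\cdot\rangle$. We use the following observation twice.

*Splitting.* Let $T$ be spanned by differences of elements of $S$, and suppose the pairing between $\operatorname{dir}X$ and $T$ has rank $\rho$. Then $X$ splits into at most $3^\rho$ parts $X'$ with $\operatorname{dir}X'\perp T$.

To see this, choose differences $t_1,\dots,t_\rho\in T$ whose functionals on $\operatorname{dir}X$ span all those induced by $T$. Split $X$ according to the values $\langle x,t_i\rangle\in\{-1,0,1\}$.

Put $\lambda=\lceil r^{1/6}\rceil$.

*Step 1: parts with pairings of small rank.* From the remaining set $Y$, initially $S$, repeatedly remove a non-empty subset $X$ maximizing
$$\log|X|-\lambda^{-1}\dim\operatorname{dir}X.$$
Comparison with $Y$ gives $|X|\ge2^{-r/\lambda}|Y|$. Since $|S|\le2^r$, this partitions $S$ into at most $r2^{r/\lambda}+1$ parts.

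By maximality, if $X'\subseteq X$ and $|X'|\ge2^{-c\sqrt r}|X|$, then $\operatorname{dir}X'$ has codimension at most $c\lambda\sqrt r$ in $\operatorname{dir}X$. For any two parts $X_1,X_2$, possibly equal, Theorem 2.3 gives such subsets with the form constant on $X_1'\times X_2'$. Then $\operatorname{dir}X_1'\perp\operatorname{dir}X_2'$. So the pairing between $\operatorname{dir}X_1$ and $\operatorname{dir}X_2$ has rank at most $\delta=2c\lambda\sqrt r$.

*Step 2: a subspace close to all parts.* Start with $T=0$. While some part $X$ satisfies
$$\dim(T+\operatorname{dir}X)>\dim T+r/\lambda,$$
replace $T$ by $T+\operatorname{dir}X$. This happens at most $\lambda$ times. At the end, each $\operatorname{dir}X$ has dimension at most $r/\lambda$ modulo $T$, and its pairing with $T$ has rank at most $\lambda\delta$. Split each part into at most $3^{\lambda\delta}$ new parts whose direction spaces are orthogonal to $T$.

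*Step 3: exact orthogonality.* Let $T'$ be the sum of the direction spaces of the new parts, so that $T'\perp T$. For a new part $X$, the subspace $T\cap\operatorname{dir}X$ is orthogonal to $T'$ and has codimension at most $r/\lambda$ in $\operatorname{dir}X$. We can therefore split $X$ into at most $3^{r/\lambda}$ final parts whose direction spaces are orthogonal to $T'$.

Let $U$ be the sum of the final direction spaces. Then $U\subseteq T'$ and $U\perp T'$, so $U$ is totally isotropic. Each final part lies in one coset of $U$. The number of final parts is at most
$$(r2^{r/\lambda}+1)\,3^{\lambda\delta+r/\lambda}=2^{O(r^{5/6})}.\qquad∎$$

### A.3 Proof of Lemma 3.3

Let $a=\dim U\le r/2$. Define $\pi:E\to U^*$ by $\pi(x)=\langle x,\cdot\rangle|_U$. This map is surjective and vanishes on $U$.

Let $x_1,\dots,x_p\in S$ have independent images under $\pi$. Extend them to $x_1,\dots,x_a\in S$ whose images form a basis of $U^*$. Within its class, an element $x$ is determined by the $a$ bits $\langle x,x_j\rangle$. Hence $w(x)\le2^a$, which proves (i).

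Let $X_i$ be the class of $x_i$. For $x\in X_i$ and $y\in X_j$ we have $\langle x-x_i,y-x_j\rangle=0$, that is,
$$\langle x,y\rangle=\langle x,x_j\rangle+\langle x_i,y\rangle-\langle x_i,x_j\rangle.$$
If bit $j$ were non-constant on $X_i$ and bit $i$ were non-constant on $X_j$, the left side would take three values. This is impossible, including when $i=j$. So among the $pa$ pairs consisting of a class $X_i$ with $i\le p$ and a bit, at least $p(p+1)/2$ are constant. Therefore
$$\sum_{i=1}^p\log w(x_i)\le pa-\frac{p(p+1)}2.\tag{1}$$

(ii) A basis of $E$ contains $a$ elements with independent images. Apply (1) to these, and the bound $w\le2^a$ to the others. The total is at most $ra-a^2/2$. This is at most $3r^2/8$ because $a\le r/2$.

(iii) Assume $H\ne\emptyset$, and let $p=\dim\operatorname{span}\pi(H)$. Then $r/2-t\le a-p/2$. This follows from (1) if $p\ge1$, and from $w\le2^a$ if $p=0$.

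The space $F=\pi^{-1}(\operatorname{span}\pi(H))$ contains $H$ and $U$, and has dimension $r-a+p$. The annihilator of $\pi(H)$ in $U$ has dimension $a-p$ and is orthogonal to $F$. So the form on $F$ has rank at most
$$r-2a+2p\le2(r-2a+p)\le4t.\qquad∎$$

### A.4 Proofs of Lemmas 3.5 and 3.6

*Proof of Lemma 3.5.* For a node $s$ at level $i$, let $x(s)\in\{0,1\}^k$ be $s$ padded with zeros. Let $p(s)=e_i\in\mathbb R^k$ if $i\le k$, and let $p(s)=0$ for top nodes. Definition 3.4 gives
$$B_{st}=1-x(s)\cdot p(t)-p(s)\cdot x(t).$$
Thus $B$ is the Gram matrix of the vectors $(1,x(s),p(s))$ under a non-degenerate form on $\mathbb R^{2k+1}$. These vectors are distinct and span the space. Hence the rows of $B$ are their images under an injective linear map, and all the claims follow. ∎

*Proof of Lemma 3.6.* Choose distinct primes $p_v$ larger than the number of nodes, and fix $v$. Distinct non-zero binary vectors are not proportional modulo $p_v$. Over $\mathbb F_{p_v}$, the hyperplane $B_v\mu=0$ is therefore not covered by the fewer than $p_v$ hyperplanes $B_u\mu=0$ with $u\ne v$. So some integer vector $\mu$ has $p_v\mid d_v$ and $p_v\nmid d_u$ for all $u\ne v$. Since $B_{vv}=1$, adding a multiple of $p_v$ to $\mu_v$ also gives $p_v^2\nmid d_v$.

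These conditions depend only on $\mu$ modulo $p_v^2$. By the Chinese remainder theorem, a positive integer vector satisfies them for all $v$ at once. The square-free parts of the $d_v$ are then distinct. Square roots of distinct square-free positive integers are linearly independent over $\mathbb Q$ [15]. ∎

On $G_r$ we use only signals that are constant on twins. We index these signals, and the matrix $B$, by the nodes before replacement. Then
$$(\hat Ag)_v=\frac{B_vy}{\sqrt{d_v}},\qquad\text{where } y_u=\frac{\mu_ug_u}{\sqrt{d_u}}.\tag{2}$$

**Lemma A.1.** Let $B'$ consist of some columns of $B$, and let $I$ index linearly independent rows of $B'$. Let $c$ and $c_u$ for $u\in I$ be non-zero rationals. Suppose that $B'_vy=c\sqrt{d_v}$ holds on the whole flat
$$\{y:B'_uy=c_u\sqrt{d_u}\text{ for all }u\in I\}.$$
Then $v\in I$ and $c=c_v$.

*Proof.* We must have $B'_v=\sum_{u\in I}\alpha_uB'_u$ with rational $\alpha_u$, and $c\sqrt{d_v}=\sum_{u\in I}\alpha_uc_u\sqrt{d_u}$. Lemma 3.6 forces $v\in I$, and then $c=c_v$. ∎

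### A.5 Proof of Theorem 3.1

The usual binomial estimates give $\log\Phi(r)=mr\log(N_1/m)+O(mr)$.

*Upper bound.* Let $\kappa=2^{O(r^{5/6})}$ be the larger of $r$ and the number of classes. The neurons are the pairs $(x,j)\in S\times[N_1]$. The gradient of $(x,j)$ is a positive multiple of $(M^{-1/2}x)\otimes W_{\cdot j}$, and $\operatorname{rank}W\le m$.

Let $T$ be a set of neurons with independent gradients. For every $Y\subseteq S$, at most $m\dim\operatorname{span}Y$ of its members have $x\in Y$. In particular, $|T|\le mr$.

The sets $Y_\tau=\{x:\log w(x)>\tau\}$ are nested, so some basis $I\subseteq S$ of $E$ contains a maximal independent subset of each of them. Lemma 3.3(ii) gives
$$\sum_{(x,j)\in T}\log w(x)\le m\int_0^\infty|I\cap Y_\tau|\,d\tau=m\sum_{x\in I}\log w(x)\le\tfrac38mr^2.$$
The sum of $1/w(x)$ over all neurons is at most $\kappa N_1$, and $\kappa N_1\ge mr$. By Lemma 2.2, the number of regions is at most
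$$2^{3mr^2/8}\sum_{|T|\le mr}\ \prod_{(x,j)\in T}\frac1{w(x)}\ \le\ 2^{3mr^2/8}\sum_{i\le mr}\frac{(\kappa N_1)^i}{i!}\ \le\ 2^{3mr^2/8}\Big(\frac{e\kappa N_1}{mr}\Big)^{mr}.$$
Taking logarithms gives the upper bound.

*Lower bound.* Choose $k+1$ affinely independent top nodes in order. Each has at least $2^{k-1}$ choices. Add one node from each other level, and the isolated node if there is one. By Lemma 3.5, the number $\beta$ of row bases satisfies
$$\beta\ge\frac{2^{k^2-1}\,2^{k(k-1)/2}}{(k+1)!}=2^{3r^2/8-O(r\log r)}.$$

First use one input channel and $q$ output channels, with weights 1 and biases $-1,\dots,-q$. By (2), the hyperplanes are $B_vy=j\sqrt{d_v}$, which we view modulo $\ker B$. A basis with one label $j\in[q]$ on each member defines a vertex. By Lemma A.1, no other hyperplane passes through it. So there are $\beta q^r$ distinct vertices.

Fix a generic linear functional. Each vertex is its unique minimizer on the closure of one adjacent region. Hence there are at least $\beta q^r$ regions.

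Now take $q=\lfloor N_1/m\rfloor$ and run $m$ copies on separate input channels. Give unused neurons weight 0 and bias 1. This yields at least $(\beta q^r)^m$ regions, as required. ∎

## B Proofs for Multi-Layer GCNs

### B.1 Proof of Theorem 4.1(i)

The network depends only on $\hat AX^{(0)}$, so we work in a space of dimension $\nu=Nr$. With $\kappa$ as in A.5, put
$$t=\frac{\nu}{8n},\qquad Q=(n\kappa+1)2^{r/2},\qquad q=2^{-t}Q.$$
Call a neuron $(x,j)$ *heavy* if $w(x)\ge2^{r/2-t}$, and *light* otherwise. Each layer has at most $Q-1$ neurons, of which at most $q-1$ are light. By Lemma 2.2, one layer multiplies the number of regions by at most $Q^\nu$.

**Lemma B.1.** Two consecutive layers multiply the number of regions by at most $(\nu+1)^2Q^{2\nu}2^{-\nu^2/(16n)}$.

*Proof.* Consider layers $l$ and $l+1$. Up to scaling rows and columns, the weight matrix between their heavy neurons is the Kronecker product of $(\langle x,y\rangle)_{x,y\in H}$ with $W_{l+1}^\top$. By Lemma 3.3(iii), its rank $\rho$ is at most $4tn=\nu/2$.

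Fix a region $P$ of the earlier layers. It is open and convex, and the pre-activations of layer $l$ are affine on it. Layer $l$ cuts $P$ into *cells*. Its light neurons alone cut $P$ into *light cells*.

By Lemma 2.2, it suffices to count pairs $(C,T)$, where $C$ is a cell and $T$ is a set of neurons of layer $l+1$ that is transversal on $C$. There are at most $Q^hq^{\nu-h}$ possible sets $T$ with exactly $h$ heavy members. We claim that each is transversal on at most
$$(\nu+1)\,Q^\nu\,2^{-t(h-\rho)}\tag{3}$$
cells. This is clear if $h\le\rho$, so let $s=h-\rho>0$.

There are $s$ linear combinations of the heavy pre-activations in $T$, with independent coefficient vectors, in which all heavy outputs of layer $l$ cancel. They form a map $g:P\to\mathbb R^s$ that is affine on every light cell.

Suppose $T$ is transversal on a cell $C$ inside a light cell $C_0$. Then $g$ has rank $s$ on $C_0$, and $C$ meets $Z=C_0\cap g^{-1}(0)$. The set $Z$ is relatively open and convex, of dimension $\nu-s$. Apply Lemma 2.2 to $Z$ and the heavy neurons of layer $l$. It shows that the number of such cells $C\subseteq C_0$ is at most the number of sets $T'$ of at most $\nu-s$ heavy neurons of layer $l$ that are transversal on $C_0$.

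We sum over $C_0$ by first fixing $T'$. If $|T'|=i$, its zero set has dimension $\nu-i$, and so it meets at most $q^{\nu-i}$ light cells. The sum is therefore at most
$$\sum_{i\le\nu-s}Q^iq^{\nu-i}\le(\nu+1)Q^\nu2^{-ts},$$
which proves (3).

Multiplying (3) by $Q^hq^{\nu-h}$ and summing over $h$ gives $(\nu+1)^2Q^{2\nu}2^{-t(\nu-\rho)}$. Finally, $t(\nu-\rho)\ge\nu^2/(16n)$. ∎

Apply Theorem 3.1 to the first layer. Group the other layers into $\lfloor(L-1)/2\rfloor$ consecutive pairs and at most one single layer. Since $\nu\log Q=Nr^2/2+O(r^{11/6})$, part (i) follows. ∎

### B.2 Proof of Theorem 4.1(ii)

It suffices to treat one input channel and width $4K$, because $N$ parallel copies raise the number of regions to the power $N$. Unused neurons again get weight 0 and bias 1.

Assume $r$ is large and put $h=\lfloor k/K\rfloor-2$. Split the last $Kh$ elements of $[k]$ into consecutive blocks $J_1,\dots,J_K$ of length $h$, with $J_K$ last.

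A *chain* is a family of node sets $F_{l,j}$, for $l\in[L]$ and $j\in[K]$, satisfying three conditions.

- (a) $F_{l,j}$ consists of $h+1$ top nodes and one node from each level in a block. The block is $J_j$ if $l=1$, and $J_K$ if $l\ge2$.
- (b) The top nodes of $F_{l,j}$ are affinely independent when restricted to the coordinates in $J_j$, and also when restricted to those in $J_K$.
- (c) The $K(h+1)$ top nodes of $F_{1,1},\dots,F_{1,K}$ are distinct and affinely independent.

We construct one network that has a separate region for every chain.

*Step 1: counting chains.* Choose the top nodes one at a time. Each restriction in (b) allows at least half of all strings. The two blocks are equal or disjoint, so at least a quarter of the strings satisfy both. Condition (c) excludes at most one eighth of all strings, because at most $k-2$ nodes of the first layer have already been chosen. Each top node thus has at least $2^{k-3}$ choices.

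After forgetting the order, the top nodes give $2^{k^2-O(k\log k)}$ choices per layer. Level $i$ has $2^{i-1}$ nodes. So the other nodes give $2^{k^2/2-O(k)}$ choices in the first layer, and $2^{k^2-k^2/(2K)-O(k)}$ choices in each later layer. The logarithm of the number of chains is therefore at least
$$\Big(\frac38+(L-1)\Big(\frac12-\frac1{8K}\Big)\Big)r^2-O(r\log r).\tag{4}$$

*Step 2: the submatrix $B[F_{l+1,j},F_{l,j}]$ is invertible.* Let $J$ be the block of $F_{l,j}$. Consider a null vector with entries $\alpha_s$ on the top nodes of $F_{l,j}$ and entries $\gamma_i$ on its nodes at levels $i\in J$. Each top node $t\in F_{l+1,j}$ gives
$$\sum_s\alpha_s+\sum_{i\in J}\gamma_i(1-t_i)=0.$$
By (b), this affine function of $(t_i)_{i\in J}$ vanishes identically. Hence $\gamma=0$ and $\sum_s\alpha_s=0$. The remaining rows now give $\sum_s\alpha_ss_i=0$ for all $i\in J_K$. By (b) again, $\alpha=0$.

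*Step 3: the network.* Let
$$\zeta(z)=-\sigma(z+2)+2\sigma(z+1)-2\sigma(z-1)+\sigma(z-2).$$
Then $\zeta(z)=z$ for $|z|\le1$, and $\zeta(z)=0$ for $|z|\ge2$. For an input signal $x$ and positive constants $\varepsilon_l,\beta_l$ to be chosen, define
$$z^{1,j}=\hat Ax-j\mathbf 1,\qquad g^{l,j}=\zeta(z^{l,j}/\varepsilon_l),\qquad z^{l+1,j}=\hat Ag^{l,j}-\beta_{l+1}\mathbf 1.$$
Layer $l$ has $4K$ channels, with pre-activations $z^{l,j}/\varepsilon_l+c\mathbf 1$ for $c\in\{\pm1,\pm2\}$. Each $g^{l,j}$ is a linear combination of four of these channels. So this is a GCN with shared weights and biases.

*Step 4: choosing the constants.* We prove by induction on $l$ that the constants defining $z^{l,1},\dots,z^{l,K}$ can be chosen so that every chain has an input with the following properties.

1. For all $l'<l$ and all $j$, we have $|z_v^{l',j}|<\varepsilon_{l'}$ if $v\in F_{l',j}$, and $|z_v^{l',j}|>2\varepsilon_{l'}$ otherwise.
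2. We have $z_v^{l,j}=0$ exactly when $v\in F_{l,j}$. These vanishing functions, taken over all $j$, have linearly independent gradients.

Property 1 ensures that every $z_v^{l,j}$ is affine near this input.

For $l=1$, the sets $F_{1,j}$ are disjoint. Their union has independent rows, by (c) and Lemma 3.5. Consider the flat on which $z_v^{1,j}=0$ for all $j$ and all $v\in F_{1,j}$. By (2) and Lemma A.1, a generic point of this flat has property 2.

Suppose the claim holds for $l$, and fix one such input for each of the finitely many chains. Choose $\varepsilon_l$ so that every non-zero $|z_v^{l,j}|$ at these inputs exceeds $2\varepsilon_l$. In a neighborhood of each input, property 1 then also holds for $l'=l$. There, $g^{l,j}$ equals $z^{l,j}/\varepsilon_l$ on $F_{l,j}$ and vanishes elsewhere. By property 2, the tuple $(g^{l,j})_j$ takes every sufficiently small value with these supports.

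By Step 2 and (2), there is a unique signal $g_j^*$ supported on $F_{l,j}$ with $(\hat Ag_j^*)_v=1$ for all $v\in F_{l+1,j}$. Lemma A.1, applied to the columns $F_{l,j}$, gives $(\hat Ag_j^*)_v\ne1$ for every other node $v$.

Choose one $\beta_{l+1}>0$ that is small enough for all chains. Move each input within its neighborhood to a point where $g^{l,j}=\beta_{l+1}g_j^*$ for all $j$. At this point, $z_v^{l+1,j}$ vanishes exactly for $v\in F_{l+1,j}$. The gradients of these functions are independent by Step 2. This completes the induction.

Finally, choose $\varepsilon_L$ in the same way. At the input assigned to a chain, no pre-activation is zero. Moreover, $v\in F_{l,j}$ if and only if exactly two of the four corresponding pre-activations at $v$ are positive. The activation pattern therefore determines the chain. So the network has at least as many regions as there are chains, and (4) proves part (ii). ∎
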